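\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\la}{\lambda}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Prob}{\mathsf P}

\begin{document}

\title{For given mean intensities, constant load gives the fastest convergence and the largest no-wait probability in periodic $M/M/S$ systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
We compare a stable $M_t/M_t/S$ queue with bounded periodic arrival and service intensities to the homogeneous queue with the same mean intensities. For every number of servers, the exponential rate of convergence of the periodic queue is at most the spectral gap of the homogeneous one, and the long-run fraction of delayed customers is at least the Erlang~C probability. The second inequality is strict unless the two intensities are proportional. So is the first, when the gap is an isolated eigenvalue (light traffic). The proofs replace the weights of the logarithmic norm method by explicitly constructed concave functions. Examples are given.

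\section{Introduction}

We study the queue with $S$ servers and unlimited waiting room, in which single customers arrive with intensity $\la(t)$ and each busy server works with intensity $\mu(t)$. When these functions are periodic, the simplest substitute for the queue is the homogeneous system with the mean intensities $\bar\la,\bar\mu$. We ask in which direction this substitute errs for two characteristics: the rate of convergence to the limiting regime, and the probability that a customer has to wait.

The rate of convergence of the homogeneous system is well understood \cite{KM,vD,GG}. For inhomogeneous systems the main tool is the logarithmic norm \cite{Z95,GZ,Z19}. Zeifman, Korotysheva, Satin, Razumchik, Korolev and Kiseleva \cite{ZKS} use it to bound the distance between two solutions from both sides. Their lower bounds on the distance take a supremum over states before integrating in time, and this loses the comparison with the averaged system. Their paper closes by proposing the optimization of no-wait probabilities as a problem for further research.

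The question about waiting belongs to the circle of Ross's conjecture \cite{Ross} that variable input increases congestion. The classical results concern means and increasing convex functions of the workload or queue length \cite{Rol,CCP,MS}; see \cite{Sh} for a recent account. The probability of waiting is not such a functional. Green, Kolesar and Svoronos \cite{GKS} found numerically, for sinusoidal input, that the stationary model underestimates it, but we know of no proof. A comparison with the same equality case as ours was recently proved for the throughput of the ribosome flow model \cite{MM}.

We settle both questions for all $S$ and all bounded periodic intensities with $0<\bar\la<S\bar\mu$. Put $\rho=\bar\la/\bar\mu$.
\begin{itemize}
\item The periodic system never converges at a larger exponential rate than the averaged one. In light traffic it is strictly slower unless $\la(t)=\rho\mu(t)$ almost everywhere (Theorem~\ref{T2}).
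\item The fraction of delayed customers is at least the Erlang~C probability for the load $\rho$, with equality only if $\la(t)=\rho\mu(t)$ almost everywhere (Corollary~\ref{C1}).
\end{itemize}
Light traffic means that the gap of the averaged system is an isolated eigenvalue. For large $S$ this is roughly the range $\rho<S-1.86\sqrt S$. Outside this range the first inequality is elementary. Inside it, the inequality follows from a bound that also holds for non-periodic intensities (Theorem~\ref{T1}).

The proofs have three steps. First, Poisson smoothing turns the forward equations into transport equations on two half-lines, one for the states with a free server and one for the queue. Second, we form a functional from two concave functions $g,h$. They take the place of the weights $\{d_i\}$ of \cite{ZKS}, and they reduce each theorem to inequalities in two real variables. Third, we construct $g,h$ from the homogeneous system so that equality holds along a curve, and submodularity gives the inequalities off the curve. Concave homogeneous Lyapunov functionals are known for positive switching systems as antinorms \cite{GP}. Building a functional from a family of stationary solutions is the idea of Weierstrass fields in the calculus of variations and of Zelenyak's functional \cite{Zel}.

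Section 2 fixes the notation and collects standard facts. Section 3 derives the theorems from the properties of $g$ and $h$. Section 4 constructs these functions. Section 5 contains examples, and Section 6 lists open questions.

\section{System description and definitions}

Let $X(t)$ be the number of customers in the system, and write $j\wedge S=\min(j,S)$. The intensities are measurable, non-negative and bounded. The state probabilities satisfy
\begin{equation}\label{p}
\dot p_j=\la(p_{j-1}-p_j)+\mu\big(((j+1)\wedge S)p_{j+1}-(j\wedge S)p_j\big),\qquad p_{-1}=0 .
\end{equation}
For two solutions $p^*,p^{**}$ put $v_j=\sum_{i\le j}(p^*_i-p^{**}_i)$, as in \cite{Z95,ZKS}. Then
\begin{equation}\label{v}
\dot v_j=\la(v_{j-1}-v_j)+\mu\,((j+1)\wedge S)(v_{j+1}-v_j),\qquad v_{-1}=0 .
\end{equation}
This system preserves non-negativity. Let $\|\cdot\|$ be the $l_1$-norm and $\|v\|_\theta=\sum_j\theta^j|v_j|$. We have $\sup_j|v_j|\le\|p^*-p^{**}\|\le2\|v\|$. For $v\ge0$ and $\theta\ge 1$,
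\begin{equation}\label{ln}
\frac d{dt}\|v\|_\theta\le\big(\la(\theta-1)-S\mu(1-\theta^{-1})\big)\|v\|_\theta+S\theta^S\mu\sum_{j<S}v_j .
\end{equation}
The last term can be dropped if $S(1-\theta^{-1})\le1$, which gives the usual logarithmic norm bound. The letter $M$ denotes positive constants that may change from line to line.

\medskip\noindent\textbf{The homogeneous system.}
Let $\la=\rho\in(0,S)$ and $\mu=1$, and let $\pi$ be the stationary distribution. The Erlang~C probability is $C(S,\rho)=\sum_{j\ge S}\pi_j$.

The operator in \eqref{v} is self-adjoint in $l_2(1/\pi)$. Denote the top of its spectrum by $-\gamma_0$; the number $\gamma_0=\gamma_0(\rho)$ is the spectral gap of the queue. The operator is a finite-rank perturbation of a constant Jacobi matrix, so
$$\gamma_0\le\gamma_e:=(\sqrt S-\sqrt\rho)^2 .$$
We say that the traffic is \emph{light} if $\gamma_0<\gamma_e$. This requires $S\ge2$. It holds exactly for $\rho$ below a threshold $\rho_S^*$ \cite{vD}, and $(S-\rho^*_S)/\sqrt S\to1.857\ldots$ \cite{GG}.

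In light traffic $-\gamma_0$ is an eigenvalue with a positive eigenvector $f$. The equations with $j\ge S-1$ have constant coefficients, and $f\in l_2(1/\pi)$. Hence $f_{j+1}=\tau_0f_j$ for $j\ge S-2$, where
\begin{equation}\label{tau}
\gamma_0+S(\tau_0-1)+\rho(\tau_0^{-1}-1)=0,\qquad 0<\tau_0<\sqrt{\rho/S}.
\end{equation}
Summing the equations gives $\gamma_0\|f\|=\sum_{j<S}f_j$, so $0<\gamma_0<1$. Define polynomials $a_j$ with positive coefficients by
$$\sum_{j\ge0}a_j(m)z^j=e^{mz}(1-z)^{\gamma_0-1}$$
(up to normalization, they are those of \cite[Section 3]{GG}). They satisfy
\begin{equation}\label{rec}
a_j'=a_{j-1},\qquad (j+1)a_{j+1}=(m+j+1-\gamma_0)a_j-ma_{j-1}.
\end{equation}
Thus, with $f_0=1$, we have $f_j=a_j(\rho)$ for $j\le S$.

\medskip\noindent\textbf{The periodic system.}
By the \emph{periodic case} we mean that $\la,\mu$ have period $1$ and $0<\bar\la<S\bar\mu$. Here $\av{\cdot}$ is the mean over a period, $\bar\la=\av\la$, $\bar\mu=\av\mu$ and $\rho=\bar\la/\bar\mu$. By \eqref{ln} with $\theta$ close to $1$, system \eqref{p} has a unique periodic probability solution, which attracts all others \cite{Z95,GZ}. Its coordinates are positive.

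For solutions starting from two different states, define the \emph{rate of convergence}
$$\gamma=-\lim_{t\to\infty}t^{-1}\log\|p^*(t)-p^{**}(t)\| .$$
Let $K$ be the operator $v(0)\mapsto v(1)$ of \eqref{v}. From now on $\theta=\sqrt{S/\rho}$. The coefficient of $\|v\|_\theta$ in \eqref{ln} then has mean $-\bar\mu\gamma_e$. Since $v_j(t)\le Mv_j(1)$ for $0\le t\le1$, we get
\begin{equation}\label{K}
\|Kv\|_\theta\le e^{-\bar\mu\gamma_e}\|v\|_\theta+M\sum_{j<S}(Kv)_j,\qquad v\ge0 .
\end{equation}

\begin{lemma}\label{L1}
In the periodic case $\gamma$ exists, does not depend on the two states, and satisfies $\gamma\le\bar\mu\gamma_e$. For finitely supported $v\ge0$ we have $\|K^kv\|_\theta\le M(1+k)e^{-\gamma k}$. If $\la=\rho\mu$ a.e., then $\gamma=\bar\mu\gamma_0$.
\end{lemma}

\begin{proof}
All entries of $K$ are positive. By supermultiplicativity, as in \cite{Kin}, $k^{-1}\log(K^k)_{ij}$ has a limit $-\gamma'$ independent of $i,j$. Moreover $(K^k)_{jj}\le e^{-\gamma'k}$ and $(K^k)_{ij}\le M_{ij}e^{-\gamma'k}$.

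For $j\ge S$, \eqref{v} is the equation of the random walk with up and down intensities $\la$ and $S\mu$. So $(K^k)_{jj}$ is at least the probability that this walk, started at $j$, is at $j$ at time $k$ and has not gone below $S$. As $j\to\infty$, this tends to the probability that independent Poisson variables with means $k\bar\la$ and $kS\bar\mu$ are equal. The latter is $e^{-k\bar\mu\gamma_e+o(k)}$, so $\gamma'\le\bar\mu\gamma_e$.

Iterating \eqref{K} gives the bound on $\|K^kv\|_\theta$ with $\gamma'$ in place of $\gamma$. Since $\|p^*-p^{**}\|$ is non-increasing in $t$ and lies between $\sup_j|v_j|$ and $2\|v\|$, we obtain $\gamma=\gamma'$. If $\la=\rho\mu$, a change of time reduces the system to the homogeneous one, and the spectral theorem applies to $(K^k)_{00}$.
\end{proof}

The next lemma will identify the cases of equality.

\begin{lemma}\label{L2}
In the periodic case, let $w(t)$ be a positive solution of \eqref{p} or \eqref{v} on $[0,1]$. Let $w^\circ$ be a positive eigenvector of the same system for $\la=\rho$, $\mu=1$. Suppose that
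\begin{itemize}
\item[(i)] for some $j$, the ratio $w_{j+1}/w_j$ is a.e.\ constant on $\{\la>0\}$;
\item[(ii)] $w(t)$ is proportional to $w^\circ$ a.e.\ on $\{\la\mu>0\}$.
\end{itemize}
Then $\la=\rho\mu$ a.e.
\end{lemma}

\begin{proof}
An absolutely continuous function has zero derivative a.e.\ on each of its level sets. On $\{\la>0,\mu=0\}$ we have $\dot w_i/w_i=\la(w_{i-1}/w_i-1)$. So (i) gives $w_{j-1}/w_j=w_j/w_{j+1}$ a.e.\ on this set. Descending in $j$ we reach $w_{-1}>0$, and therefore the set is null.

On $\{\la\mu>0\}$, (ii) gives $\dot w_i/w_i=\mathrm{const}\cdot\mu+(\la-\rho\mu)(w^\circ_{i-1}/w^\circ_i-1)$, and this must be the same for $i=0$ and $i=1$. Hence $\la=\rho\mu$ there. Thus $\la\le\rho\mu$ a.e., and the two sides have equal means.
\end{proof}

\section{Main results}

\subsection{Transformation of the forward system}

Let $w=p$ and $n\in\{S,S+1\}$, or let $w=v$ and $n=S$. Put $\phi_j(c)=e^{-c}c^j/j!$. We define functions $P,Q$ on two half-lines glued at their origins. On the \emph{left} half-line, with coordinate $c\ge0$,
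$$P=\sum_{j<n}w_j\phi_{n-1-j}(c),\qquad Q=w_ne^{-c}+\frac nS\sum_{j<n}w_j\phi_{n-j}(c).$$
On the \emph{right} half-line, with coordinate $s\ge0$,
$$P=\sum_{j\ge0}w_{n-1+j}\phi_j(s),\qquad Q=\sum_{j\ge0}w_{n+j}\phi_j(s).$$
At the origin both definitions give $(P,Q)=(w_{n-1},w_n)$. Subscripts $c,s$ denote derivatives. From $\phi_j'=\phi_{j-1}-\phi_j$ and $j\phi_j=c\phi_{j-1}$ we obtain
\begin{align}
Q_c&=\tfrac nSP-Q,& \dot P&=(\la+\mu c)P_c+\mu(SQ-\ell P) &&\text{on the left},\label{left}\\
P_s&=Q-P,& \dot Q&=\la(P-Q)+S\mu Q_s &&\text{on the right},\label{right}
\end{align}
where $\ell=n-1$ for $w=p$ and $\ell=S$ for $w=v$. The gain is that arrivals act on $P$ on the left, and services act on $Q$ on the right, as pure translations.

\subsection{Rate of convergence}

Fix a light-traffic load $\rho$ and take $w=v$. The intensities need not be periodic for now. For functions $g(x)$ and $h(y)$ put
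$$E(x,y)=h'(y)\big(yg(x)+x-y\big)-g'(x)\big(xh(y)+x-y\big).$$
The following lemma is proved in Section 4.1.

\begin{lemma}\label{L3}
There are increasing concave $C^1$ functions $g$ on $(0,1]$ and $h$ on $(0,\infty)$, and numbers $\kappa>0$, $\alpha\in(0,1)$, with these properties.
\begin{itemize}
\item[(a)] $g(0+)=-\kappa$ and $g(1)=g'(1)=1$.
\item[(b)] $h_0:=h(0+)=-(\rho\kappa+\gamma_0)/S>\theta^{-1}-1$. Also $h'\ge1$, $h(y)\le y-1/S$ and $h(y)-h_0\le M(y^\alpha+y)$.
\item[(c)] $E\ge0$, with equality only on a segment $\Gamma_-$ of the line $y=\tau_0x$.
\item[(d)] $SE\ge g$, with equality only on a curve $\Gamma_+=\{(x(m),y(m)):m\ge\rho\}$. On this curve $y/x=a_S(m)/a_{S-1}(m)$ and $(\log y)'=x/y-1+g(x)>0$. It meets $\Gamma_-$ only at $m=\rho$.
\end{itemize}
\end{lemma}

Let $v$ be positive with $\|v\|_\theta<\infty$, and let $L\ge1$. Define $N$ by starting on the left at $c=L$ with $N=P$, and solving first towards the origin and then along the right half-line:
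\begin{equation}\label{N}
-N_c=Ng(x),\qquad N_s=Nh(y),\qquad x=P/N,\quad y=Q/N .
\end{equation}
The solution keeps $x\le1$. On the left this holds because $P_c\ge-P$ gives $-(\log x)_c\le1-g(x)$. On the right, $(\log x)_s=y-1-h(y)\le-1-h_0<0$ whenever $x=1$.

The function $N$ is homogeneous of degree one in $v$. By comparison of scalar equations, it is non-decreasing in $v$ and in $L$. Since $g(x)\le x\le 1$, we have $v_{S-1}\le N(0)\le2\|v\|$. On the right,
$$N\ge v_{S-1}e^{h_0s},\qquad P,Q\le\|v\|_\theta e^{-(1-1/\theta)s}.$$
With $\delta=1-\theta^{-1}+h_0>0$, it follows that
\begin{equation}\label{xy}
x,y\le\|v\|_\theta\,v_{S-1}^{-1}\,e^{-\delta s}.
\end{equation}
Next, $z=e^{-h_0s}N/\|v\|_\theta$ satisfies $z(0)\le2$ and $y\le e^{-\delta s}/z$. By (b), $z_s=z(h-h_0)\le M(z+2)e^{-\alpha\delta s}$, so $z$ is bounded. Hence, on the right and uniformly in $L$,
\begin{equation}\label{two}
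v_{S-1}\le e^{-h_0s}N\le M\|v\|_\theta .
\end{equation}

Now let $v=v(t)$ solve \eqref{v}. The equations \eqref{N} have $C^1$ right-hand sides, so $Z=\log N$ is locally Lipschitz in $t$ and $\dot Z$ solves the variational equation. Put
$$r=\dot Z+(\la+\mu c)g(x)-S\mu h(y),$$
where $c$ is replaced by $0$ on the right. Then $r$ is continuous at the origin. On the left, \eqref{left} and \eqref{N} give
\begin{gather*}
-\dot Z_c=xg'\cdot(\dot P/P-\dot Z),\qquad \dot P/P=(\la+\mu c)P_c/P+S\mu(y/x-1),\\
(\log x)_c=P_c/P+g,\qquad(\log y)_c=x/y-1+g .
\end{gather*}
On the right, \eqref{right} and \eqref{N} give
\begin{gather*}
\dot Z_s=yh'\cdot(\dot Q/Q-\dot Z),\qquad \dot Q/Q=\la(x/y-1)+S\mu Q_s/Q,\\
(\log x)_s=y/x-1-h,\qquad(\log y)_s=Q_s/Q-h .
\end{gather*}
When we differentiate $r$, the terms with $P_c$ and $Q_s$ cancel, and we are left with
\begin{equation}\label{r}
-r_c=-xg'\,r+\mu(SE-g),\qquad r_s=-yh'\,r+\la E .
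\end{equation}
At $c=L$ we have $N=P$ and $x=1$, so by (b)
$$r=(\la+\mu L)(1+P_c/P)+S\mu(y-1-h(y))\ge-\mu\varepsilon_L,$$
where $\varepsilon_L(t)=S-1-L(1+P_c/P)$. The function $e^cP$ is a polynomial of degree $S-1$ with positive coefficients. Therefore $0\le\varepsilon_L\le S-1$, and $\varepsilon_L\to0$ as $L\to\infty$.

By concavity, $xg'\le1+\kappa$ and $yh'\le h-h_0$. So \eqref{r}, (c) and (d) give, for $s\ge1$,
\begin{equation}\label{slack}
r(s)+\mu\varepsilon_L\ge\beta\Big(\mu\int_0^1(SE-g)\,dc+\la\int_0^1E\,ds\Big)\ge0 ,
\end{equation}
where $\beta=\exp(-1-\kappa-\int_0^\infty yh'\,ds)$. By \eqref{xy}, $\beta$ is bounded away from zero, uniformly in $L$ and on bounded time intervals. With the same uniformity,
\begin{equation}\label{lim}
S\mu h(y)-\la g(x)\to\kappa(\la-\rho\mu)-\gamma_0\mu\qquad(s\to\infty).
\end{equation}

Integrate the inequality $r(s)\ge-\mu\varepsilon_L$ over $[0,t]$, and apply \eqref{two} at both ends. Then let $s\to\infty$ and $L\to\infty$. This proves the following theorem for positive $v(0)$, and the general case follows by continuity.

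\begin{theorem}\label{T1}
Let $S\ge2$, let $\rho$ be any light-traffic load, and let $\theta=\sqrt{S/\rho}$. There are $\kappa,M>0$, depending only on $S$ and $\rho$, such that for all bounded intensities and all $v(0)\ge0$ with $\|v(0)\|_\theta<\infty$,
$$\|v(t)\|_\theta\ge\frac{v_{S-1}(0)}M\exp\Big(-\int_0^t\big[\gamma_0(\rho)\mu-\kappa(\la-\rho\mu)\big]\,dt'\Big).$$
\end{theorem}

In the periodic case we can choose $\rho$ so that the term with $\kappa$ has mean zero.

\begin{theorem}\label{T2}
In the periodic case, for every $S\ge1$,
$$\gamma\le\bar\mu\,\gamma_0(\bar\la/\bar\mu),$$
and the right-hand side is the rate of convergence of the averaged system. If $\rho=\bar\la/\bar\mu$ is a light-traffic load, equality holds if and only if $\la(t)=\rho\mu(t)$ a.e.
\end{theorem}

\begin{proof}
If $\gamma_0=\gamma_e$, the inequality is in Lemma~\ref{L1}. In light traffic it follows from Theorem~\ref{T1} and Lemma~\ref{L1}, with $v(0)$ the unit vector at $S-1$. Lemma~\ref{L1} also gives equality for proportional intensities. It remains to treat the case $\gamma=\bar\mu\gamma_0<\bar\mu\gamma_e$.

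Let $\mathbf e$ be the unit vector at $0$. For $\xi<\gamma$ the vector $w=\sum_{k\ge0}e^{\xi k}K^k\mathbf e$ has finite $\theta$-norm and satisfies $w=\mathbf e+e^\xi Kw$. By \eqref{K}, $\|w\|_\theta\le M\sum_{j<S}w_j$ with $M$ independent of $\xi$. Normalize the last sum to $1$, and let $\xi\uparrow\gamma$ along a subsequence. The coordinatewise limit $v(0)$ is non-zero, has finite $\theta$-norm, and satisfies $Kv(0)\le e^{-\gamma}v(0)$. In particular it is positive.

For the solution with this initial value, monotonicity and homogeneity of $N$ give $\av{\dot Z}\le-\gamma$. By \eqref{lim}, $\limsup_{s\to\infty}\av{r(s)}\le0$. So the mean of the bracket in \eqref{slack} tends to $0$ as $L\to\infty$. Meanwhile $N$ increases to a solution of \eqref{N}. By Fatou's lemma the bracket vanishes for this solution, for a.e.\ $t$.

For a.e.\ $t$ with $\la(t)>0$, (c) now gives $Q=\tau_0P$ for $0\le s\le1$. Comparing power series, $v_{j+1}=\tau_0v_j$ for all $j\ge S-1$.

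If also $\mu(t)>0$, then by (d) we have $(x,y)=(x(m),y(m))$ for $0\le c\le1$, where $m=m(c)$ and $m(0)=\rho$. Comparing the formulas for $(\log y)_c$ and $(\log y)'$ gives $m=\rho+c$. Then $Q_c=P-Q$ shows that $Q$ is proportional to
$$e^{-c}a_S(\rho+c)=\sum_{j\le S}f_j\phi_{S-j}(c).$$
Thus $v(t)$ is proportional to $f$, and Lemma~\ref{L2} applies.
\end{proof}

\subsection{No-wait probability}

Consider the periodic case, with any $\rho\in(0,S)$. Let $w=p$ be the periodic solution, let $n\in\{S,S+1\}$ with $n\ge2$, and put $\nu=\sum_{j\ge n}\pi_j$. We use a new pair of functions $g,h$, and put
\begin{align*}
E_0(x,y)&=y(g-xg')-x(h-yh')+(y-x)(g'-h'),\\
\sigma(x,y)&=x+g-xg'+(n-S)x(g'-h').
\end{align*}
Denote Erlang's loss formula and a related function by
$$x(m)=\frac{\phi_{n-1}(m)}{\sum_{j<n}\phi_j(m)},\qquad D(m)=n-m+mx(m).$$
The following lemma is proved in Section 4.2.

\begin{lemma}\label{L4}
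There are concave $C^1$ functions $g$ on $(0,1)$ and $h$ on $(0,\infty)$, with $|g|\le M$ and $|h(y)|\le M(1+y)$, such that
\begin{itemize}
\item[(a)] $\rho g(0+)-Sh(0+)=1-\nu$;
\item[(b)] $E_0\ge0$, with equality only on $\Gamma_-=\{(x,\rho x/S):x\le x(\rho)\}$;
\item[(c)] $SE_0\ge\sigma$, with equality only on $\Gamma_+=\{(x(m),mx(m)/S):m\ge\rho\}$.
\end{itemize}
\end{lemma}

Put $U=\int_c^\infty P$ on the left and $U=U(0)+\int_0^sQ$ on the right. Then $U(0)=\Prob(X(t)<n)$, $P<U$, and $U\to1$ as $s\to\infty$. Integrating \eqref{left} and \eqref{right} gives
$$\dot U=S\mu Q-(\la+\mu c)P,$$
again with $c$ replaced by $0$ on the right. With $x=P/U$ and $y=Q/U$, define
$$\mathcal G=Ug(x),\qquad\mathcal H=Uh(y),\qquad J=S\mu\mathcal H-(\la+\mu c)\mathcal G .$$
The partial derivatives of $\mathcal G$ in $U,P$ are $g-xg'$ and $g'$. Those of $\mathcal H$ in $U,Q$ are $h-yh'$ and $h'$. Substituting \eqref{left} and \eqref{right}, we find
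\begin{equation}\label{bal}
\dot{\mathcal G}+J_c=\mu P+\mu U(SE_0-\sigma),\qquad\dot{\mathcal H}-J_s=\la UE_0 ,
\end{equation}
on the left and on the right respectively.

Average \eqref{bal} over a period, which removes the time derivatives, and integrate over the half-lines. We have $\av J\to0$ as $c\to\infty$, because $U,P,Q$ decay exponentially. By (a), $\av J\to-\bar\mu(1-\nu)$ as $s\to\infty$. Equating the two resulting expressions for $\av J$ at the origin gives
\begin{equation}\label{id}
\av{\mu\,\Prob(X\ge n)}-\bar\mu\nu=\int_0^\infty\av{\mu U(SE_0-\sigma)}\,dc+\int_0^\infty\av{\la UE_0}\,ds .
\end{equation}

\begin{theorem}\label{T3}
In the periodic case, let $n\in\{S,S+1\}$ and $n\ge2$. In the limiting periodic regime,
$$\int_0^1\mu(t)\,\Prob(X(t)\ge n)\,dt\ge\bar\mu\sum_{j\ge n}\pi_j ,$$
with equality if and only if $\la(t)=\rho\mu(t)$ a.e.
\end{theorem}

\begin{proof}
The inequality follows from \eqref{id} and Lemma~\ref{L4}. If $\la=\rho\mu$, then $p(t)=\pi$ and equality holds.

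Conversely, suppose that equality holds. For a.e.\ $t$ with $\la(t)>0$, (b) gives $SQ=\rho P$ on the right, so $p_{j+1}=\rho p_j/S$ for $j\ge n-1$. If also $\mu(t)>0$, then on the left $(x,y)$ is a point of $\Gamma_+$ with parameter $m=m(c)$, and $m(0)=\rho$. By \eqref{left}, $y_c=\frac nSx-y+xy=xD/S$. This is also the derivative of $mx(m)/S$ in $m$, so $m=\rho+c$.

Now $U_c/U=-x(\rho+c)$ shows that $P$ is proportional to $\phi_{n-1}(\rho+c)$. Hence $p_j$ is proportional to $\rho^j/j!$ for $j<n$. Thus $p(t)=\pi$, and Lemma~\ref{L2} applies.
\end{proof}

Averaging \eqref{p} gives the balance $\av{\la p_j}=S\av{\mu p_{j+1}}$ for $j\ge S$. Therefore $\av{\la\Prob(X\ge S)}=S\av{\mu\Prob(X\ge S+1)}$. Since $\sum_{j>S}\pi_j=\rho\,C(S,\rho)/S$, the case $n=S+1$ yields the following.

\begin{corollary}\label{C1}
In the periodic case, for every $S\ge1$, the long-run fraction of customers who have to wait satisfies
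$$\frac1{\bar\la}\int_0^1\la(t)\,\Prob(X(t)\ge S)\,dt\ge C(S,\bar\la/\bar\mu),$$
with equality if and only if $\la(t)=\rho\mu(t)$ a.e. In particular, for a given periodic $\la(t)$ and a given $\bar\mu>\bar\la/S$, the no-wait probability has the unique maximizer $\mu(t)=\bar\mu\la(t)/\bar\la$ among service intensities of the same period.
\end{corollary}

For constant $\mu$ and $S\ge2$, the case $n=S$ says that $C(S,\rho)$ is also a lower bound for the fraction of time when all servers are busy.

\section{Auxiliary functions}

Call $\Phi(x,y)$ \emph{strictly submodular} if
$$\Phi(x,y)+\Phi(x',y')<\Phi(x,y')+\Phi(x',y)\qquad\text{for }x<x',\ y<y'.$$
Both constructions use a form of the familiar single-crossing argument.

\begin{lemma}\label{L5}
Let $\Phi$ be continuous and strictly submodular on a product of two intervals. Let $\Gamma$ be the graph of an increasing homeomorphism between them. Suppose that $\Phi=0$ on $\Gamma$, and that $\partial_y\Phi=0$ at all but finitely many points of $\Gamma$. Then $\Phi>0$ off $\Gamma$.
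\end{lemma}

\begin{proof}
Let $(x,y_0)$ and $(\tilde x,y)$ lie on $\Gamma$, with $y_0\le y$. For $y'>y$,
$$\Phi(x,y')-\Phi(x,y)\ge\Phi(\tilde x,y')-\Phi(\tilde x,y).$$
The right-hand side is $o(y'-y)$ for all but finitely many $y$. So the continuous function $\Phi(x,\cdot)$ has non-negative right Dini derivatives outside a finite set, and it is non-decreasing to the right of $y_0$. In the same way it is non-increasing to the left of $y_0$. Thus $\Phi\ge0$.

For a point $(x,y)$ off $\Gamma$, take $(\tilde x,\tilde y)\in\Gamma$ with $\tilde y$ strictly between $y_0$ and $y$. Then $\Phi(x,y)>\Phi(x,\tilde y)+\Phi(\tilde x,y)\ge0$.
\end{proof}

\subsection{Functions for the rate of convergence}

We prove Lemma~\ref{L3}. Write $a=a_S(m)$, $\tau=a/a'$ and $b=a''/a'$, for $m\ge\rho$. By \eqref{rec},
\begin{equation}\label{ode}
ma''=(m+S-\gamma_0)a'-Sa ,
\end{equation}
and $\tau(\rho)=1/b(\rho)=\tau_0$. Put
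$$u=S\tau-m=S-\gamma_0-mb .$$
The quantity $mb$ is the mean degree of the terms of the polynomial $a'$, weighted by their values at $m$. It increases strictly to $S-1$, so $u$ decreases strictly to $1-\gamma_0>0$. Define
\begin{gather*}
\omega=e^{-m}m^{\gamma_0-S-1}aa',\qquad\Omega=\int_m^\infty\omega,\qquad A=\omega/\Omega,\\
G=Am(\tau^{-1}-b),\qquad T=m(A-G).
\end{gather*}
Differentiating and using \eqref{ode} and its derivative, we obtain
\begin{equation}\label{avg}
(\Omega G)'=-\omega(1-b),\qquad(\Omega T)'=-\omega u .
\end{equation}
Both $\Omega G$ and $\Omega T$ vanish at infinity. So $G$ and $T$ are the averages of $1-b$ and $u$ over $(m,\infty)$ with weight $\omega$, and
$$G'=A(G-1+b),\qquad T'=A(T-u).$$
In particular $G<1$, $0<T<u$ and $T'<0$. As $m\to\infty$, we have $G\to1$, $T\to1-\gamma_0$ and $A\to1$. Also $G(\rho)=0$.

\medskip\noindent\textbf{Monotonicity of $G$.}
Differentiating \eqref{ode} gives
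$$mb'=(m+S-1-\gamma_0)b-(S-1)-mb^2 .$$
At a point where $b=1$, this equals $-\gamma_0<0$. Since $b(\rho)>1$ and $b\to0$, there is exactly one such point, say $m_1$. At a critical point of $b$ beyond $m_1$ we would have $mb''=b(1-b)>0$. So $b$ has no local maximum there, and since $b>0$ tends to $0$, it has no local minimum either. Hence $b$ is strictly decreasing on $[m_1,\infty)$, and $G>1-b$ on this interval.

On $[\rho,m_1)$, \eqref{avg} shows that $\Omega G$ increases from $0$, so $G\ge0>1-b$. Thus $G'>0$ for all $m\ge\rho$.

\medskip\noindent\textbf{The curve $\Gamma_+$.}
Put
$$x(m)=\exp\Big(-\int_m^\infty\frac{G'}A\Big),\qquad y(m)=\tau(m)x(m).$$
We have $(\log\tau)'=\tau^{-1}-b=G/(mA)$, so
$$(\log y)'=\frac{G+mG'}{mA}=G-1+\tau^{-1}>0 .$$
Thus $x$ increases from $x_*=x(\rho)$ to $1$, and $y$ increases to $\infty$. Define
$$g(x(m))=G,\qquad h(y(m))=(mG-\gamma_0)/S .$$
Then
$$xg'=A,\qquad yh'=\frac{mA}S,\qquad g-xg'=-\frac Tm,\qquad h-yh'=-\frac{T+\gamma_0}S .$$
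The last two expressions increase strictly, so $g$ and $h$ are strictly concave. Letting $m\to\infty$ gives $g(1)=g'(1)=1$, $h'\to1$ and $h-yh'\to-1/S$.

\medskip\noindent\textbf{The segment $\Gamma_-$.}
Put $\theta_0=S\tau_0/\rho$ and $A_*=A(\rho)$. Then $\theta_0<1/\tau_0$ by \eqref{tau}, and $0<A_*=T(\rho)/\rho<u(\rho)/\rho=\theta_0-1$. Therefore
$$\alpha=\frac{\tau_0^{-1}-\theta_0+A_*}{\tau_0^{-1}-1}\in(0,1),\qquad\kappa=\frac{A_*}\alpha<\theta_0-1 .$$
Let $\Gamma_-=\{(x,\tau_0x):0<x\le x_*\}$, and for $x\le x_*$ define
$$g(x)=\kappa\big((x/x_*)^\alpha-1\big),\qquad h(\tau_0x)=(\rho g(x)-\gamma_0)/S .$$
The values and first derivatives match those on $\Gamma_+$, so $g$ and $h$ are $C^1$ and strictly concave. By \eqref{tau},
$$h_0>-\frac{\rho(\theta_0-1)+\gamma_0}S=\frac\rho{S\tau_0}-1>\theta^{-1}-1 .$$
The other claims in (a) and (b) follow from concavity and the limits above.

\medskip\noindent\textbf{The inequalities.}
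On $\Gamma_-$ read $m=\rho$, $\tau=\tau_0$ and $A=xg'$. Then on all of $\Gamma=\Gamma_-\cup\Gamma_+$ we have $y=\tau x$, $Syh'=mA$ and $Sh=mg-\gamma_0$. Hence
\begin{align*}
SE&=A\big[\gamma_0+S(\tau-1)+m(\tau^{-1}-1)\big],\\
Sy\,\partial_yE&=Sy^2h''\cdot(g-1+\tau^{-1})+mA(g-A-1)+SA\tau .
\end{align*}
The first expression is $0$ on $\Gamma_-$, by \eqref{tau}. On $\Gamma_+$ it is $Am(\tau^{-1}-b)=g$, by \eqref{ode}. So $SE=g^+:=\max(g,0)$ on $\Gamma$.

The second expression vanishes on both pieces. On $\Gamma_+$ its first term is $T'$, so it equals $A[(T-u)-T-m+S\tau]=0$. On $\Gamma_-$ we have $Sy^2h''=(\alpha-1)\rho A$ and $A=\alpha(g+\kappa)$. So it equals
$$\rho A\big[(\alpha-1)(\tau_0^{-1}-1)-\alpha\kappa-1+\theta_0\big],$$
which is $0$ by the choice of $\alpha$.

Finally, consider
\begin{align*}
\Phi=\frac{E-g^+/S}{g'h'}={}&\frac x{g'}+\frac y{h'}-y\Big[x+\frac{1-g}{g'}\Big]\\
&-x\Big[\frac{1+h}{h'}-y\Big]-\frac{g^+}{g'}\cdot\frac1{Sh'} .
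\end{align*}
The two brackets have derivatives $-(1-g)g''/g'^2\ge0$ and $-(1+h)h''/h'^2>0$. The functions $g^+/g'$ and $1/h'$ are non-decreasing. So $\Phi$ is strictly submodular.

By Lemma~\ref{L5}, $SE>g^+$ off $\Gamma$ for $x<1$. At $x=1$ we get $\Phi\ge0$ by continuity, and then $\Phi>0$ by the last step of that lemma's proof. Since $g\le0$ on $\Gamma_-$ and $g>0$ on $\Gamma_+\setminus\Gamma_-$, this proves (c) and (d). \qed

\subsection{Functions for the no-wait probability}

We prove Lemma~\ref{L4}, with $x(m)$ and $D(m)$ as in Section 3.3 and $y(m)=mx(m)/S$. The number $n-D$ is the mean of the Poisson law with parameter $m$, conditioned on $\{0,\dots,n-1\}$. So $D$ decreases strictly to $1$, and direct differentiation gives
$$mx'=x(D-1)>0,\qquad Sy'=xD,\qquad D'=xD-1<0 .$$
A star denotes the value at $m=\rho$. From $(1-\nu)x_*=\pi_{n-1}$ and $\nu=\pi_{n-1}\rho/(S-\rho)$ we get
\begin{equation}\label{nu}
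(1-\nu)\rho x_*=\nu(S-\rho).
\end{equation}

\medskip\noindent\textbf{The curve $\Gamma_+$.}
For $m\ge\rho$ put $\psi(m)=\nu\int_\rho^m(D/m)'\,x^{-1}\,dm$. This function is bounded and strictly decreasing. Define
$$g(x(m))=x\psi-\nu D/m,\qquad h(y(m))=y\psi-(\nu D+1)/S .$$
Then
\begin{gather*}
g'=\psi,\qquad g'-h'=\frac\nu{mx},\qquad h''=\frac{S\nu D'}{mx^2D}<0,\\
g-xg'=-\frac{\nu D}m,\qquad h-yh'=-\frac{\nu D+1-\nu}S .
\end{gather*}
Substitution gives, on $\Gamma_+$,
\begin{equation}\label{sig}
SE_0=\sigma=(1-\nu)x+\nu(m-S)/m .
\end{equation}
At any point where $h''$ exists,
\begin{equation}\label{Ey}
\partial_yE_0=(g-xg')+(g'-h')+(xy+x-y)h'' .
\end{equation}
Hence, on $\Gamma_+$,
$$\partial_y(SE_0-\sigma)=\frac{S\nu(1-xD)}{mx}+xD\,h''=0 .$$

\medskip\noindent\textbf{The segment $\Gamma_-$.}
Put
\begin{gather*}
\eta=\frac{\nu(1-x_*D_*)}{x_*(S-\rho+\rho x_*)}>0,\\
g_0=-\frac{\nu D_*}\rho-\eta x_*,\qquad h_0=-\frac{\nu D_*+1-\nu}S-\eta y_* .
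\end{gather*}
For $x\le x_*$ and $y\le y_*$ define
\begin{align*}
g(x)&=g_0+\eta x\big(1-\log(x/x_*)\big),\\
h(y)&=h_0+\eta y\big(1-\log(y/y_*)\big)-\frac{\nu y}{\rho x_*} .
\end{align*}
The values and first derivatives match at $x_*$ and $y_*$. So $g$ and $h$ are $C^1$ and strictly concave, and they have the stated growth. Also $\rho g_0-Sh_0=1-\nu$, which is (a). On $\Gamma_-$, \eqref{nu} and \eqref{Ey} give
\begin{align*}
SE_0&=x\Big[1-\nu-\frac{\nu(S-\rho)}{\rho x_*}\Big]=0,\\
\partial_yE_0&=\frac{\nu(1-x_*D_*)}{\rho x_*}-\eta\Big(x_*-1+\frac S\rho\Big)=0 .
\end{align*}

\medskip\noindent\textbf{The inequalities.}
Write
$$E_0=y\big[g+(1-x)g'\big]+x\big[(1+y)h'-h\big]-xg'-yh' .$$
Both brackets decrease strictly, so $E_0$ is strictly submodular. So is $SE_0-\sigma$, which differs from $SE_0$ by $(n-S)xh'(y)$ and a function of $x$. By Lemma~\ref{L5}, (b) holds on the lower rectangle $\{x\le x_*,\,y\le y_*\}$, and (c) holds on the upper rectangle $\{x\ge x_*,\,y\ge y_*\}$.

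By \eqref{nu} and \eqref{sig}, $\sigma(x_*,y_*)=0$. The function $g-xg'$ is negative and increasing. So $\sigma/x$ increases in both variables: it equals $1+(g-xg')/x$ for $n=S$, and $1+g/x-h'$ for $n=S+1$. Thus $\sigma\le0$ on the lower rectangle and $\sigma\ge0$ on the upper one. It follows that both $E_0$ and $SE_0-\sigma$ are non-negative on both rectangles.

A zero of either function in the other function's rectangle is a zero of both. It lies on $\Gamma_-\cup\Gamma_+$ and has $\sigma=0$, so it is the corner $(x_*,y_*)$.

At a point outside the two rectangles, let $\Phi$ be either function. Strict submodularity gives $\Phi(x,y)>\Phi(x,y_*)+\Phi(x_*,y)\ge0$. This proves (b) and (c). \qed

\section{Examples}

\textbf{Two servers.}
For $S=2$, the eigenvector equation at $j=0$ and \eqref{tau} give $\tau_0(1-\tau_0)=\rho$ and $\gamma_0=1-\tau_0^2$. The traffic is light for $\rho<2/9$. Take
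$$\la(t)=\tfrac9{16}(1+\sin2\pi t),\qquad\mu(t)=3+\cos2\pi t ,$$
so that $\rho=3/16$ and $\tau_0=1/4$. The logarithmic norm bound \eqref{ln} with weights $2^j$, together with Theorem~\ref{T2}, gives
$$39/16\le\gamma<45/16 .$$
The fraction of delayed customers exceeds $C(2,3/16)=9/560$.

\medskip\noindent\textbf{One hundred servers.}
The system of case (i) in \cite{ZKS} has $S=100$, $\la(t)=i(1+\sin2\pi t)$ with $0<i\le50$, and $\mu(t)=3+\cos2\pi t$. Here $\gamma_e>1\ge\gamma_0$, so the traffic is light. With weights $(100/99)^j$ we obtain
$$3-i/99\le\gamma<3\gamma_0(i/3).$$
Among the $1$-periodic service intensities with mean $3$, the function $3(1+\sin2\pi t)$ is the only one that maximizes the rate of convergence. It is also the only one that maximizes the no-wait probability.

\medskip\noindent\textbf{A finite waiting room.}
Theorem~\ref{T2} does not extend to all birth and death processes. Take one server and room for two customers in total. For $\la=\mu=1$ the rate of convergence is $1$. Now let $(\la,\mu)$ be $(2,0)$ on the first half of the period and $(0,2)$ on the second. Then
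$$K=e^{-2}\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix},$$
and the rate is $2-\log\frac{3+\sqrt5}2>1.03$.

\section{Conclusion}

Among stable periodic $M_t/M_t/S$ queues with given mean intensities, those with constant load are optimal for both the rate of convergence and the no-wait probability. The averaged system therefore gives one-sided bounds for both characteristics, and these bounds are the best possible in terms of the means.

We have not treated the systems of \cite{ZKS} with batch arrivals or batch service, to which the transformation of Section 3.1 does not apply directly. We also do not know whether Theorem~\ref{T3} holds for all $n\ge S$. For a constant service intensity, this would make the waiting time in the periodic queue stochastically larger than in the averaged one. Finally, the cases of equality in Theorem~\ref{T2} outside light traffic remain to be described.

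\end{document}
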